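# A Prophet Inequality for Demand Charge Reduction Using Lossless Storage Under Correlated Gaussian Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the expected peak demand that can be achieved with a lossless battery without power limits. Forecast errors are Gaussian with a nonnegative, nonincreasing impulse response, a class that contains independent, positively correlated AR(1), long-memory and random-walk errors. For every forecast, battery size and horizon, we determine the optimal peak of a controller that measures the current demand, up to a universal constant factor in the size of the errors. It is the expected peak of a clairvoyant plus one explicit term, and an explicit policy attains the bound. When the response is also convex, we obtain a characterization of the same kind for a controller that must act before measuring. For short-memory errors and an isolated bottleneck of $n$ periods we find the exact constant: the optimal real-time peak exceeds the deterministic one by $(2+o(1))\bar\sigma/\sqrt n$, where $\bar\sigma^2$ is the long-run error variance. In an example with independent errors, certainty equivalent control multiplies this excess by at least a constant times $\log n$.**

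## I. Introduction

A demand charge bills a customer for the largest amount drawn from the grid in any period of the month. A battery can lower this peak, but it must be operated from an inaccurate forecast. A controller that aims too low empties the battery before the peak is over, and one that aims too high pays for a level it did not need. Two questions follow. How much does forecast error add to the bill, and which tractable policy achieves that amount?

Dynamic programming with the running peak as a state is developed in [2], [3]. With correlated errors, the state must also carry the information needed to predict future demand. Model predictive and rule-based controllers are proposed in [4], [5], and probabilistic provisioning of a supply level is studied in [6]. Another line of work treats the inputs as adversarial. Bar-Noy, Johnson and Liu [7] solve the offline problem and obtain a tight logarithmic competitive ratio for the peak reduction. Mo *et al.* [8] compute the optimal competitive ratio for a discharging battery with bounded demand, and Bibbens *et al.* [9] treat procurement under uncertain prices. These worst-case ratios do not give the optimal expected cost of a particular stochastic instance.

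Yu, Qin and Rajagopal [1] solved the stochastic problem in one case. If the errors are independent and identically distributed (i.i.d.) and each action is chosen before that period's demand is seen, then a fixed schedule is optimal, and it solves the deterministic problem. Their argument rests on symmetry between periods. It no longer applies when errors persist, or when the controller meters the load as it acts.

This paper treats both situations. We keep the lossless battery of [1] and assume Gaussian errors with a nonnegative, nonincreasing impulse response. The contributions are as follows.

(i) We determine the optimal real-time peak on every instance, up to a universal factor $C$ in the error size (Theorem 1). An explicit policy facing errors $\epsilon$ does as well as a clairvoyant facing errors $C\epsilon$, apart from one explicit term that no causal policy can avoid. It also does as well as the optimal real-time policy facing errors $C^2\epsilon$. The constant does not depend on the horizon, the forecast, the battery or the strength of the correlation.

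(ii) For convex impulse responses we obtain the corresponding result under the timing of [1] (Theorem 2). The policy is the average of their fixed schedule and ours.

(iii) For short-memory errors and an isolated bottleneck, we obtain the exact leading cost of uncertainty (Theorem 3). It is attained by keeping a safety stock of one standard deviation. Certainty equivalent control can lose a logarithmic factor in this cost (Proposition 1).

The bounds in (i) and (ii) compare different error sizes. They are not multiplicative guarantees at a fixed error size, and the universal constants given by our proofs are large.

Our closest predecessor is [1], whose main theorem we use in (ii). The description of feasibility by time windows goes back to [7]. Comparison with a clairvoyant is the subject of prophet inequalities [10], and comparison with a handicapped benchmark is resource augmentation [11]. The method behind (iii), smooth fit to a solution of the heat equation, comes from Bather and Chernoff [12], whose course corrections also become more expensive as a deadline approaches. A different singular control model with peak charges appears in [13].

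### A. Organization

Section II states the model. Section III proves the three theorems. Section IV summarizes the policy as an algorithm. Section V analyzes certainty equivalent control on an example, and Section VI concludes.

### B. Notation

A *window* $I=[s,e]$ is a nonempty interval of periods, $|I|$ is its length, and $x(I)=\sum_{t\in I}x_t$. We write $x^+=\max(x,0)$. The letters $c,C$ denote positive universal constants that may change between occurrences.

We use the Sudakov–Fernique inequality [14, Theorem 2.2.3]: if Gaussian vectors $V,X$ have equal means and $\operatorname{Var}(V_i-V_j)\le\operatorname{Var}(X_i-X_j)$ for all $i,j$, then $\mathbb E\max_iV_i\le\mathbb E\max_iX_i$.

## II. Problem Formulation

In period $t\in\{1,\dots,T\}$ the net demand is
$$d_t=\widehat d_t+\epsilon_t,\qquad \epsilon_t=\sigma\sum_{r=1}^t a_{t-r}w_r. \tag{1}$$
The forecast $\widehat d$ is arbitrary, the $w_r$ are independent standard normal variables, and
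$$1=a_0\ge a_1\ge a_2\ge\dots\ge0. \tag{2}$$
Thus the effect of a shock never grows or changes sign. Examples are i.i.d. errors, AR(1) errors with coefficient in $[0,1]$, and fractionally integrated errors of order in $[0,1]$. In all these examples the sequence $(a_k)$ is also convex. Let $\mathcal F_t$ be generated by $w_1,\dots,w_t$.

The state of charge obeys
$$b_{t+1}=b_t+u_t,\qquad 0\le b_t\le B,$$
with $b_1$ and $b_{T+1}=b_{\rm end}$ prescribed in $[0,B]$. The *draw* from the grid is $d_t+u_t$, and it may be negative. Under a flat energy price, all feasible controls incur the same energy charge. The objective is therefore the expected *peak*, $\mathbb E\max_t(d_t+u_t)$.

We compare four optimal values.

1. $Z_{\rm D}$ is the *deterministic* value, for $\sigma=0$.
2. $Z_{\rm C}(\sigma)$ is the *clairvoyant* value, where $u$ may depend on all demands.
3. $Z_{\rm RT}(\sigma)$ is the *real-time* value, where $u_t$ is $\mathcal F_t$-measurable.
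4. $Z_{\rm DL}(\sigma)$ is the *delayed* value, where $u_t$ is $\mathcal F_{t-1}$-measurable, as in [1].

Then $Z_{\rm D}\le Z_{\rm C}\le Z_{\rm RT}\le Z_{\rm DL}$, the first inequality by Jensen's inequality.

## III. The Structure of Optimal Control

### A. Reduction to Window Constraints

Set $\beta_1=b_1$ and $\beta_s=B$ for $s>1$. Set $\alpha_T=b_{\rm end}$ and $\alpha_e=0$ for $e<T$. The battery can supply at most $B_I=\beta_s-\alpha_e$ over $I=[s,e]$.

**Lemma 1.** *The draws of any feasible control sum to at least $d(I)-B_I$ over each window $I$. Conversely, suppose targets $z_t$ satisfy*
$$z(I)\ge d(I)-B_I\quad\text{for all }I. \tag{3}$$
*Then the control $u_t=\min(B-b_t,z_t-d_t)$ for $t<T$, $u_T=b_{\rm end}-b_T$, is feasible, and $d_t+u_t\le z_t$ for all $t$.*

*Proof.* The first claim follows from $u(I)=b_{e+1}-b_s\ge-B_I$. For the second, induction gives
$$b_t+z_t-d_t=\min_{s\le t}\Big(\beta_s+\sum_{r=s}^t(z_r-d_r)\Big),$$
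which is at least $\alpha_t$ by (3). □

It follows that $Z_{\rm D}=\max_I(\widehat d(I)-B_I)/|I|$. Define the *gap* and the average error of a window by
$$g_I=Z_{\rm D}-\frac{\widehat d(I)-B_I}{|I|}\ge0,\qquad X_I=\frac{\epsilon(I)}{|I|}.$$
Lemma 1 also gives $Z_{\rm C}(\sigma)-Z_{\rm D}=\mathbb E\max_I(X_I-g_I)$.

Fix any window $I^\star$ with zero gap. We call it the *bottleneck* and write $n=|I^\star|$. Put
$$\Lambda(m)=a_0+\dots+a_{m-1},\qquad \omega(m)=\Lambda(m)/\sqrt m .$$
By (2), $\Lambda(m)$ is nondecreasing and $\Lambda(m)/m$ is nonincreasing. Hence, for $m'\le m$,
$$\Lambda(m')\ge\frac{m'}m\Lambda(m),\qquad \sqrt{\frac{m'}m}\le\frac{\omega(m)}{\omega(m')}\le\sqrt{\frac m{m'}}. \tag{4}$$
Let $\omega_\star=\omega(n)$ if $n\ge2$, and $\omega_\star=0$ if $n=1$. Our benchmark is
$$R(\sigma)=Z_{\rm C}(\sigma)-Z_{\rm D}+\sigma\omega_\star. \tag{5}$$
It involves no dynamic optimization. It is nonnegative and convex with $R(0)=0$, so
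$$\lambda R(\sigma)\le R(\lambda\sigma)\quad\text{for }\lambda\ge1. \tag{6}$$

**Lemma 2.** $Z_{\rm RT}(\sigma)-Z_{\rm D}\ge cR(\sigma)$.

*Proof.* Since $Z_{\rm RT}\ge Z_{\rm C}$, it suffices to show $Z_{\rm RT}-Z_{\rm D}\ge c\sigma\omega(n)$ for $n\ge2$. Let $q=\lfloor n/2\rfloor$ and $V=Z_{\rm D}+X_{I^\star}$. Let $y$ be the average draw over the first $n-q$ periods of $I^\star$.

By Lemma 1, the average draw over the last $q$ periods is at least $V+\frac{n-q}q(V-y)$. The peak is therefore at least $V+|V-y|$. Given the information after the first $n-q$ periods, $y$ is known and $V$ is Gaussian with variance
$$\frac{\sigma^2}{n^2}\sum_{k=1}^q\Lambda(k)^2\ge\frac{\sigma^2\Lambda(n)^2q^3}{3n^4}\ge\frac{\sigma^2\omega(n)^2}{81}.$$
Thus $\mathbb E|V-y|\ge c\sigma\omega(n)$, while $\mathbb EV=Z_{\rm D}$. □

### B. What the Clairvoyant Value Reveals

We next show that a small value of $R$ limits the number of windows with small gaps. This is what allows a causal controller to protect all windows at once. Let $\sigma\rho(I,J)$ be the standard deviation of $X_I-X_J$.

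**Lemma 3.** *There is a universal $\kappa>0$ with the following properties.*

*(a) If $I,J$ are disjoint, or one is at least $64$ times as long as the other, then $\rho(I,J)\ge\kappa\max\{\omega(|I|),\omega(|J|)\}$.*

*(b) If $|J|=1$ and $|I|\ge2$, then $\rho(I,J)\ge\kappa\,\omega(|I|)$.*

*Proof.* Let $I=[s,e]$ and $J=[s',e']$ have lengths $m$ and $m'$. Write $X_I=\sigma\sum_rf_I(r)w_r$, so that $\rho=\|f_I-f_J\|_2$. From (1) and (2):

- $f_I(r)=0$ for $r>e$, and $f_I(r)=\Lambda(e-r+1)/m$ for $r\in I$;
- on $r\le s$, the function $f_I$ is nondecreasing and $f_I(r)\le a_{s-r}$.

In particular, $0\le f_I\le\phi:=\Lambda(m)/m$. Note that $m\phi^2=\omega(m)^2$.

*Step 1.* Suppose $e'\le e-m/8$. Then $f_J$ vanishes on the last $\lceil m/8\rceil$ periods of $I$. By (4),
$$\rho^2\ge\sum_{k\le\lceil m/8\rceil}\Lambda(k)^2/m^2\ge c\,\omega(m)^2.$$
Taking $I$ to be the later window and using (4), this proves (a) for disjoint windows whose lengths are within a factor $64$.

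*Step 2.* Suppose $m\ge64m'$. We show $\rho\ge c\,\omega(m)$. By Step 1 we may assume $e'>e-m/8$, and hence $s'>e-m/4$. Let $p=\lfloor m/2\rfloor$.

If $a_p\le\phi/2$, consider the first $\lfloor m/4\rfloor$ periods $r$ of $I$. There $f_I(r)\ge3\phi/4$ by (4). Also $s'-r>m/2$, so $f_J(r)\le a_p\le\phi/2$. This gives $\rho^2\ge cm\phi^2$.

If $a_p>\phi/2$, consider the periods with $e-m/2\le r\le e-m/4$. There
$$f_I(r)-f_I(r+1)=\frac{a_{e-r}}m>\frac\phi{2m},\qquad f_J(r)\le f_J(r+1).$$
So $f_I-f_J$ falls by more than $\phi/(2m)$ in each of at least $m/5$ consecutive steps. A sequence of $q$ terms with decrements at least $\delta$ has sum of squares at least $\delta^2q(q^2-1)/12$. Again $\rho^2\ge cm\phi^2$.

*Step 3.* Suppose $m\ge64m'$ and $\omega(m')>\omega(m)$. Then $f_I\le\omega(m)/\sqrt m\le\Lambda(m')/(8m')$ everywhere. On the first $\lceil m'/2\rceil$ periods of $J$ we have $f_J\ge\Lambda(m')/(2m')$. Hence $\rho\ge c\,\omega(m')$, which completes (a).

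*Step 4.* For (b), only the case $J\subset I$ with $2\le m<64$ remains. Here $f_I(e)=1/m$ and $f_J(e)\in\{0,1\}$. Thus $\rho\ge1/64$, while $\omega(m)\le8$. □

We group the windows of length at least two into *cells*. For $k\ge1$ and $i\ge0$, the cell $Q=(k,i)$ consists of the windows with
$$2^k\le|I|<2^{k+1},\qquad i2^k<e\le(i+1)2^k.$$
Empty cells are discarded. Let $\omega_Q=\omega(2^k)$. Let $I_Q$ be a window of smallest gap in $Q$, and let $g_Q$ be that gap.

**Lemma 4.** *Let $y_Q=(g_Q+2R(\sigma))/(\sigma\omega_Q)$. Then $y_Q\ge c$ for every cell, and*
$$\sum_Q\sigma\omega_Q\exp(-4y_Q^2/\kappa^2)\le CR(\sigma). \tag{7}$$

*Proof.* Write $R=R(\sigma)$. Call $Q$ *exceptional* if $n\ge2$, $I_Q$ meets $I^\star$, and their lengths are within a factor $64$. The number of exceptional cells is bounded by a universal constant. Each has $\sigma\omega_Q\le C\sigma\omega_\star\le CR$, so their contribution to (7) is at most $CR$.

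Color the other cells by $(k\bmod7,\ i\bmod3)$, and fix one color. For distinct cells of this color, the windows $I_Q$ are disjoint or differ in length by a factor of at least $64$. Let $V_Q=\frac\kappa2\sigma\omega_QG_Q$, with independent standard normal $G_Q$. Lemma 3 and (4) give
$$\operatorname{Var}(V_Q-V_{Q'})\le\operatorname{Var}(X_{I_Q}-X_{I_{Q'}}),\qquad \operatorname{Var}V_Q\le\operatorname{Var}(X_{I_Q}-X_{I^\star}).$$
Apply the Sudakov–Fernique inequality, pairing $X_{I^\star}$ with the constant $0$. The variable $V=\max_Q(V_Q-g_Q)^+$ then satisfies
$$\mathbb EV\le\mathbb E\max_I(X_I-g_I)\le R.$$

For $x>2R$ we have $\mathbb P(V>x)\le1/2$. Independence then gives
$$\sum_Q\mathbb P(V_Q-g_Q>x)\le-\log\big(1-\mathbb P(V>x)\big)\le2\,\mathbb P(V>x).$$
Integrating over $x>2R$ yields $\sum_Q\mathbb E(V_Q-g_Q-2R)^+\le2R$. Since $\mathbb E(G_Q-x)^+\ge c\exp(-x^2)$ for $x\ge0$, summing over the $21$ colors proves (7).

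Finally, if $y_Q\le1$, then (7) gives $\sigma\omega_Q\le CR$. Hence $y_Q\ge2R/(\sigma\omega_Q)\ge c$. □

### C. Near-Optimality of Ratchet Control

The policy gives each window a reserve. It raises the window's target when a block of new information exceeds that block's share of the reserve.

Let $I=[s,e]$ have length $m$. For $j\ge0$ with $2^j<m$, define
$$D_{I,j}=\sigma\sum_{\substack{s<r\le e\\2^j\le e-r+1<2^{j+1}}}\Lambda(e-r+1)\,w_r .$$
Then
$$\epsilon(I)=\mathbb E[\epsilon(I)\mid\mathcal F_s]+\sum_jD_{I,j}. \tag{8}$$
The block $D_{I,j}$ is known in period $e+1-2^j$, when $2^j$ actions remain in $I$.

Given a parameter $h\ge0$, set
$$h_I=h+\frac{g_I}4,\qquad \theta_{I,j}=\frac{mh_I}8\Big(\frac{2^j}m\Big)^{1/4}.$$
Summing the geometric series gives $\sum_j\theta_{I,j}\le mh_I$. For $t\ge s$, let
$$z_t^I=Z_{\rm D}-g_I+\mathbb E[X_I\mid\mathcal F_s]+h_I+\sum_{j:\ e+1-2^j\le t}2^{-j}(D_{I,j}-\theta_{I,j})^+. \tag{9}$$
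The *ratchet policy* is the control of Lemma 1 with targets $z_t=\max_{I:\,s\le t}z_t^I$. These targets are $\mathcal F_t$-measurable and nondecreasing. The policy is always feasible, because (8) gives
$$\sum_{t\in I}z^I_t=\widehat d(I)-B_I+\mathbb E[\epsilon(I)\mid\mathcal F_s]+mh_I+\sum_j(D_{I,j}-\theta_{I,j})^+\ge d(I)-B_I .$$

Its cost is controlled by the quantities $\Delta_I=\sum_j2^{-j}(|D_{I,j}|-\theta_{I,j})^+$, which vanish when $|I|=1$.

**Lemma 5.** *If $x_Q:=(h+g_Q/4)/(\sigma\omega_Q)\ge1$, then*
$$\mathbb E\max_{I\in Q}\Delta_I\le C\sigma\omega_Q\exp(-cx_Q^2).$$

*Proof.* Let $Q=(k,i)$ and $M=2^k$. All windows of $Q$ lie in one interval of $3M$ periods. Fix $j\le k$ and put $l=k-j$. There are at most $3\cdot2^l$ intervals $H$, each of length at most $2^{j+1}$, such that every block $D_{I,j}$ with $I\in Q$ uses only the periods of one $H$.

Let $\Omega_H$ be the largest value of $|w(J)|$ over intervals $J\subset H$. The weights in a block are nonnegative, nonincreasing in $r$, and at most $2\Lambda(M)$. Summation by parts therefore gives $|D_{I,j}|\le2\sigma\Lambda(M)\Omega_H$.

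Put $\nu=\sigma\Lambda(M)2^{j/2}$. The variable $\Omega_H$ is at most twice the largest absolute partial sum over $H$. The exponential maximal inequality thus gives
$$\mathbb P\big(2\sigma\Lambda(M)\Omega_H>y\nu\big)\le2\exp(-y^2/64).$$
Moreover, $\theta_{I,j}\ge\nu x_Q2^{l/4}/8$ and $2^{-j}\nu=\sigma\omega_Q2^{l/2}$. Integrating the tail bound and summing over $H$ and $j$, we obtain
$$\mathbb E\max_{I\in Q}\Delta_I\le C\sigma\omega_Q\sum_{l\ge0}2^{3l/2}\exp(-cx_Q^22^{l/2}).$$
For $x_Q\ge1$ we have $x_Q^22^{l/2}\ge(x_Q^2+2^{l/2})/2$, and the claim follows. □

**Theorem 1** (Prophet Inequality). *There are universal constants $K,C\ge1$ such that, under (1) and (2), for every horizon, forecast and battery,*
$$R(\sigma/C)\le Z_{\rm RT}(\sigma)-Z_{\rm D}\le R(C\sigma).$$
*The ratchet policy with $h=R(K\sigma)/2$ achieves the upper bound. In particular, its expected peak is at most each of*
$$Z_{\rm C}(C\sigma)+C\sigma\omega_\star\qquad\text{and}\qquad Z_{\rm RT}(C^2\sigma).$$

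*Proof.* The lower bound follows from Lemma 2 and (6).

For the upper bound, (8) gives
$$\mathbb E[X_I\mid\mathcal F_s]\le X_I+\frac1m\sum_j|D_{I,j}|\le X_I+h_I+\Delta_I.$$
Substituting in (9), we get
$$z_T^I\le Z_{\rm D}+2h+\tfrac12(2X_I-g_I)+2\Delta_I .$$
The expected peak therefore exceeds $Z_{\rm D}$ by at most
$$2h+\tfrac12\,\mathbb E\max_I(2X_I-g_I)+2\,\mathbb E\max_I\Delta_I. \tag{10}$$
The middle term is at most $R(2\sigma)/2$.

Apply Lemma 4 at error size $K\sigma$. With $h=R(K\sigma)/2$, the variables of Lemmas 4 and 5 are related by $x_Q=Ky_Q/4$. Since $y_Q\ge c$, we can choose a universal $K\ge2$ such that $x_Q\ge1$ and the exponent in Lemma 5 is at least $4y_Q^2/\kappa^2$. Then
$$\mathbb E\max_I\Delta_I\le\sum_Q\mathbb E\max_{I\in Q}\Delta_I\le CR(K\sigma).$$
So (10) is at most $CR(K\sigma)\le R(CK\sigma)$.

The last two bounds follow from (5) and from the lower bound applied at error size $C^2\sigma$. □

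For i.i.d. errors the theorem gives $Z_{\rm RT}(\sigma)\le Z_{\rm C}(C\sigma)+C\sigma/\sqrt n$. The last term cannot be removed. If $n\ge2$ and all other gaps tend to infinity, then $Z_{\rm C}(C\sigma)\to Z_{\rm D}$, while Lemma 2 still applies.

### D. Delayed Measurements

A delayed controller cannot offset the newest shock $\sigma w_t$. Define
$$S(\sigma)=\min_u\mathbb E\max_t(\widehat d_t+\sigma w_t+u_t)-Z_{\rm D},$$
where the minimum is over feasible deterministic schedules. This function is nonnegative and convex, with $S(0)=0$.

Theorem 1 of [1] states that, for i.i.d. zero-mean errors with a density, some deterministic schedule is optimal among all delayed policies. Hence $Z_{\rm D}+S(\sigma)$ is also the optimal delayed value for the errors $\sigma w_t$.

**Theorem 2** (Delayed Control). *Assume (1) and (2), and let $(a_k)$ be convex. Put $\bar R=R+S$. There is a universal $C$ such that, for every horizon, forecast and battery,*
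$$\bar R(\sigma/C)\le Z_{\rm DL}(\sigma)-Z_{\rm D}\le\bar R(C\sigma).$$
*The average of a fixed schedule and a ratchet policy achieves the upper bound.*

*Proof.* The variable $\tilde\epsilon_t=\epsilon_t-\sigma w_t$ is $\mathcal F_{t-1}$-measurable. We first show that, for either sign, there is a delayed ratchet policy $u'$ with
$$\mathbb E\max_t(\widehat d_t\pm\tilde\epsilon_t+u'_t)\le Z_{\rm D}+R(C_0\sigma), \tag{11}$$
where $C_0\ge1$ is universal.

Construct (9) for the errors $\pm\tilde\epsilon$ and the filtration $(\mathcal F_{t-1})$, with the same $h$ as in Theorem 1. In the blocks, $w_r$ is replaced by $\pm w_{r-1}$, and $\Lambda(k)$ by $a_1+\dots+a_k\le\Lambda(k)$. The proof of Lemma 5 applies unchanged. Only the middle term of (10) needs a new estimate.

Let $L=(a_{t-r})_{r\le t}$ be the lower triangular matrix in (1). The matrix $L+L^\top-\mathrm{Id}=(a_{|t-r|})$ is positive semidefinite by Pólya's criterion, because $(a_k)$ is nonnegative, nonincreasing and convex. Hence $x^\top Lx\ge\|x\|^2/2$ for every $x$. It follows that $\|x\|\le2\|L^\top x\|$, and so
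$$\|(L-\mathrm{Id})^\top x\|\le3\|L^\top x\|.$$
Every linear functional of $\tilde\epsilon$ thus has at most three times the standard deviation of the same functional of $\epsilon$. By the Sudakov–Fernique inequality, the middle term of (10) is at most $R(6\sigma)/2$. This proves (11).

For the upper bound, let $\bar u$ attain $S(2\sigma)$, and let $u'$ be the policy in (11) for $2\tilde\epsilon$. Their average $u$ is feasible, and
$$d_t+u_t=\tfrac12(\widehat d_t+2\sigma w_t+\bar u_t)+\tfrac12(\widehat d_t+2\tilde\epsilon_t+u'_t).$$
Its expected peak is at most $Z_{\rm D}+\frac12S(2\sigma)+\frac12R(2C_0\sigma)$.

For the lower bound, write $A(\sigma)=Z_{\rm DL}(\sigma)-Z_{\rm D}$. This function is convex, nonnegative and zero at $0$, hence nondecreasing. After enlarging $C_0$, Theorem 1 gives $R(\sigma/C_0)\le A(\sigma)$.

Let $\delta=C_0^{-2}$. Average any delayed policy for $\delta\epsilon$ with the policy in (11) for $-\delta\tilde\epsilon$. The result is a delayed policy for the i.i.d. errors $\delta\sigma w_t/2$. The theorem of [1] now gives
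$$2S(\delta\sigma/2)\le A(\delta\sigma)+R(C_0\delta\sigma)\le2A(\sigma).$$
Thus $\bar R(\delta\sigma/2)\le2A(\sigma)$, and convexity gives $\bar R(\delta\sigma/4)\le A(\sigma)$. □

### E. The Exact Cost of an Isolated Bottleneck

We return to real-time control and consider first a single window of $N$ periods, with errors $w_1,\dots,w_N$. Let $x_1\le\dots\le x_N$ be adapted, integrable targets, measured relative to the deterministic level. Define
$$Y_t=\sum_{r\le t}(x_r-w_r)+(N-t)x_t,\qquad\tau_t=N-t+1 .$$
Here $Y_t$ is the surplus projected at the deadline. It satisfies
$$Y_{t+1}=Y_t-w_{t+1}+\tau_{t+1}(x_{t+1}-x_t).$$

Fix an integer $q$ with $2\le q\le N$. The *one-sigma rule* starts with $Y_1=\sqrt N$. While $\tau_t\ge q$, it chooses the smallest $x_t\ge x_{t-1}$ for which $Y_t\ge\sqrt{\tau_t}$. Afterwards it holds $x_t$ constant.

We analyze the rule with the function
$$v(\tau,y)=\frac1{\sqrt\tau}F\Big(\frac y{\sqrt\tau}\Big),\qquad F(y)=\begin{cases}2-y,&y\le1,\\ \exp\big((1-y^2)/2\big),&y\ge1.\end{cases}$$

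**Lemma 6.** *(a) Any nondecreasing adapted integrable targets satisfy $\mathbb Ex_N\ge2/\sqrt N-\mathbb EF(Y_N)$.*

*(b) The one-sigma rule satisfies*
$$\sum_{t\le N}x_t\ge\sum_{t\le N-q+1}w_t,\qquad \mathbb Ex_N\le\Big(2+\frac1{q-1}\Big)\frac1{\sqrt N}.$$

*Proof.* The function $F$ is positive, decreasing, convex and twice continuously differentiable. It satisfies $F'\ge-1$ and $F(y)\ge2-y$. Differentiation gives
$$\tfrac12v_{yy}-v_\tau=\tau^{-2}(\sqrt\tau-y)^+.$$
Let $W$ be a standard Brownian motion. For $\tau\ge2$, Itô's formula yields
$$\mathbb Ev(\tau-1,y-W_1)-v(\tau,y)=\int_0^1\frac{\psi(r)}{(\tau-r)^2}\,dr, \tag{12}$$
where $\psi(r)=\mathbb E\big(W_r-y+\sqrt{\tau-r}\big)^+$.

(a) Since $v_y\ge-1/\tau$, we have
$$x_{t+1}+v(\tau_{t+1},Y_{t+1})\ge x_t+v(\tau_{t+1},Y_t-w_{t+1}). \tag{13}$$
By (12), $x_t+v(\tau_t,Y_t)$ is therefore a submartingale. Its first value is at least
$$x_1+\frac2{\sqrt N}-\frac{Y_1}N=\frac2{\sqrt N}+\frac{w_1}N,$$
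and its last value is $x_N+F(Y_N)$.

(b) The first claim follows from $Y_{N-q+1}\ge0$.

For the second, consider a step with $\tau=\tau_t\ge q+1\ge3$ and $y=Y_t\ge\sqrt\tau$. The rule moves the surplus only within the region where $v(\tau-1,\cdot)$ has slope $-1/(\tau-1)$. Hence (13) is an equality. Also,
$$\mathbb E[x_{t+1}-x_t\mid\mathcal F_t]=\psi(1)/(\tau-1).$$

We claim that $\psi$ is nondecreasing. Let $\ell=y-\sqrt{\tau-r}\ge0$, and let $p_r$ be the density of $W_r$. Then
$$\psi'(r)=\frac{p_r(\ell)}2-\frac{\mathbb P(W_r>\ell)}{2\sqrt{\tau-r}}\ge0,$$
because $\mathbb P(W_r>\ell)\le\sqrt{\pi r/2}\,p_r(\ell)$ and $\tau-r\ge2$.

The right side of (12) is thus at most $\psi(1)/(\tau-1)^2\le\mathbb E[x_{t+1}-x_t\mid\mathcal F_t]/q$. Summing over the steps and using $v\ge0$ gives
$$(1-1/q)\,\mathbb E(x_N-x_1)\le v(N,\sqrt N)=1/\sqrt N .$$
Finally, $\mathbb Ex_1=1/\sqrt N$. □

**Definition 1** (Isolated Bottleneck). *A sequence of instances with $n=|I^\star|\to\infty$ has an isolated bottleneck if there is a fixed $\eta\in(0,1/4]$ such that, for all large $n$, we have $T\le n^{1/\eta}$ and*
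$$g_I\ge n^\eta/\sqrt{|I|}\quad\text{whenever }|I\triangle I^\star|>n^{1-\eta}.$$

For example, suppose $T=O(n)$ and the energy slack grows quadratically: $|I|g_I\ge\gamma|I\triangle I^\star|^2/n$ for a fixed $\gamma>0$. Then the definition holds with $\eta=1/7$.

**Theorem 3** (Square-Root Law). *Fix $\sigma>0$ and a response satisfying (2) and $\sum_kka_k<\infty$. Let $\bar\sigma=\sigma\sum_ka_k$. Along any sequence of instances with an isolated bottleneck,*
$$Z_{\rm RT}(\sigma)=Z_{\rm D}+\big(2+o(1)\big)\frac{\bar\sigma}{\sqrt n}.$$

*Proof.* We use the Beveridge–Nelson decomposition [15]. With $U_t=\sum_{r\le t}\big(\bar\sigma-\sigma\Lambda(t-r+1)\big)w_r$, every window $I=[s,e]$ satisfies
$$\epsilon(I)=\bar\sigma\,w(I)+U_{s-1}-U_e. \tag{14}$$
The variance of $U_t$ is at most $\sigma^2(\sum_kka_k)^2$, uniformly in $t$.

*Lower bound.* Take any real-time policy. For $t\in I^\star=[s,e]$, let $z_t$ be its largest draw in $[s,t]$. Apply Lemma 6(a) on $I^\star$, with $N=n$ and
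$$x_t=(z_t-Z_{\rm D})/\bar\sigma+n^{-3/4}.$$
By Lemma 1 and (14), $Y_N\ge n^{1/4}+(U_{s-1}-U_e)/\bar\sigma$. Hence $\mathbb EF(Y_N)=o(n^{-1/2})$, and the lower bound follows.

*Upper bound.* Remove $\lceil n^{1-\eta}\rceil$ periods from each end of $I^\star$. This leaves a window $J$ of length $N=(1-o(1))n$. Run the one-sigma rule on $J$ with $q=\lceil\sqrt n\rceil$. Extend $x_t$ by zero before $J$ and by its final value after $J$. Set
$$z'_t=Z_{\rm D}+n^{-1/2-\eta/4}+\bar\sigma x_t^+ .$$
Let $\xi_t$ be the largest shortfall $(d(I)-B_I-z'(I))^+$ among windows ending by period $t$. The targets $z'_t+\xi_t$ are adapted and satisfy (3).

The negative part of the rule's first target has expectation $o(n^{-1/2})$. By Lemma 6(b), therefore,
$$\mathbb E\max_tz'_t\le Z_{\rm D}+(2+o(1))\bar\sigma/\sqrt n.$$
It remains to bound $\mathbb E\xi_T$.

If $|I\triangle I^\star|>n^{1-\eta}$, the shortfall is at most $(\epsilon(I)-n^\eta\sqrt{|I|})^+$. Here $\operatorname{Var}\epsilon(I)\le\bar\sigma^2|I|$.

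Otherwise $I$ contains $J$. Let $J'$ be $J$ without its last $q-1$ periods. By Lemma 6(b) and (14), the shortfall is at most
$$\big(\bar\sigma\,w(I\setminus J')+U_{s-1}-U_e-Nn^{-1/2-\eta/4}\big)^+ .$$
The centered Gaussian term has standard deviation $O(n^{1/2-\eta/2})$, whereas the subtracted reserve has order $n^{1/2-\eta/4}$.

In both cases the expected shortfall decays faster than every power of $n$, uniformly in $I$. There are at most $n^{2/\eta}$ windows, so $\mathbb E\xi_T=o(n^{-1/2})$. □

The two units in the constant have different origins. One pays for the initial safety stock, and the other for all later increases of the target.

## IV. Algorithm

The policy of Theorem 1 requires no Bellman recursion.

**Algorithm 1** Ratchet control

1. From the forecast and the battery parameters, compute $Z_{\rm D}$ and all gaps $g_I$. Choose $h$ and compute the thresholds $\theta_{I,j}$.
2. In each period $t=1,\dots,T$:
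   - Observe $d_t$ and recover $w_t$ from (1).
   - Initialize $z^I$ by (9) for each window starting at $t$.
   - For each block $D_{I,j}$ completed at $t$, add $2^{-j}(D_{I,j}-\theta_{I,j})^+$ to $z^I$.
   - Let $z_t$ be the largest $z^I$ so far, and apply the control of Lemma 1.

Given $h$, the number of arithmetic operations is polynomial in $T$. The value $h=R(K\sigma)/2$ is the expectation of an explicit function of a demand scenario, so it can be estimated by simulation. Every $h\ge0$ gives a feasible policy. Since $\Delta_I$ is nonincreasing in $h$, overestimating $h$ by $\delta$ adds at most $2\delta$ to the bound (10).

## V. An Example in Which Certainty Equivalence Fails

A *certainty equivalent controller* observes $d_t$ and replaces future demands by their conditional means. It then finds a plan minimizing the peak, including the peak already incurred, and executes the first action. Ties may be broken in any causal way.

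Take i.i.d. errors, $T=n\ge2$, $b_1=B$, $b_{\rm end}=0$ and $\widehat d_t=\mu:=B/n$. Then $Z_{\rm D}=0$, the bottleneck is the whole horizon, and $g_I=\mu(n-|I|)/|I|$. For $\mu\ge1$, Definition 1 holds with $\eta=1/4$. The optimal expected peak is therefore $(2+o(1))\sigma/\sqrt n$.

**Proposition 1.** *In this example, for each $n$ and all sufficiently large $B$, every certainty equivalent controller has expected peak at least $\sigma\log n/\sqrt{2\pi n}$.*

*Proof.* Let $\Gamma=\sum_t|\epsilon_t|$, and work first on the event $n\Gamma<\mu$. Let $z_t$ be the running peak, and let $Y_t=b_{t+1}+(n-t)(z_t-\mu)$. We show by induction that $z_1=\epsilon_1/n$ and $Y_1=0$, and that for $t\ge2$,
$$z_t=z_{t-1}+\frac{(\epsilon_t-Y_{t-1})^+}{n-t+1},\qquad0\le Y_t\le(Y_{t-1}-\epsilon_t)^+. \tag{15}$$

The induction hypothesis gives $|z_{t-1}|\le\sum_{r<t}|\epsilon_r|$ and $b_t\ge(n-t+1)(\mu-z_{t-1})>\epsilon_t$. For $t=1$, the inequality $b_1>\epsilon_1$ is immediate.

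Apply Lemma 1 to the plan made in period $t$. Among windows starting at $t$, the one ending at $n$ requires the highest level, namely
$$\zeta_t=\mu+\frac{\epsilon_t-b_t}{n-t+1}.$$
This equals $\epsilon_1/n$ for $t=1$, and $z_{t-1}+(\epsilon_t-Y_{t-1})/(n-t+1)$ for $t\ge2$. Windows starting later require at most $-\mu/(n-1)<-\Gamma$ and do not bind. The plan's value is thus $\max(z_{t-1},\zeta_t)$, with $z_0=-\infty$.

The planned draws average $\zeta_t$, so they all equal $\zeta_t$ when $\zeta_t>z_{t-1}$. Hence the plan's value is $z_t$. Feasibility of the plan gives $Y_t\ge0$. The current draw is at most $z_t$, so $Y_t\le(n-t+1)(z_t-\zeta_t)$. This completes the induction.

Define $\bar Y_1=0$ and $\bar Y_t=(\bar Y_{t-1}-\epsilon_t)^+$. By (15), $Y_t\le\bar Y_t$, and so the peak is at least
$$\Xi=\frac{\epsilon_1}n+\sum_{t=2}^n\frac{(\epsilon_t-\bar Y_{t-1})^+}{n-t+1}.$$
The numerators in the sum are the increments of the running maximum of the random walk with steps $\epsilon_2,\epsilon_3,\dots$. For a random walk $S_k$ started at $0$, Kac's formula [16] states that $\mathbb E\max_{0\le j\le k}S_j=\sum_{j=1}^k\mathbb ES_j^+/j$. Therefore
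$$\mathbb E\Xi=\sum_{k=1}^{n-1}\frac\sigma{(n-k)\sqrt{2\pi k}}>\frac{\sigma\log n}{\sqrt{2\pi n}}.$$

Off the event $n\Gamma<\mu$, the peak is at least $-\Gamma$ by Lemma 1. Neither $\Xi$ nor $\Gamma$ depends on $B$ or on the tie-breaking rule. Letting $B\to\infty$ and using dominated convergence proves the claim. □

In particular, certainty equivalent control does not satisfy the guarantee of Theorem 1 with any universal constant.

## VI. Conclusion

For a lossless battery without power limits and Gaussian errors satisfying (2), the optimal real-time peak is determined, up to a universal factor in the error size, by the clairvoyant problem and the length of the bottleneck. When the response is convex, adding the static problem of [1] gives the answer for delayed measurements. For short-memory errors and an isolated bottleneck, the real-time cost of uncertainty is asymptotically $2\bar\sigma/\sqrt n$. The best universal constant remains open, as do extensions to conversion losses, power limits and non-Gaussian errors.
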